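# In the Strongly Adaptive Regime, the Choice of Non-linearity Can Approximate Any Continuous Symmetric Learning Rule on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first layer of a wide shallow network is frozen, the activation function sets the implicit bias through a radial Fourier penalty, and it can be designed to produce a chosen penalty. We ask what can be designed when the first layer learns. Fix the dimension and sample size, take inputs on the unit sphere, and run gradient flow on the square loss from i.i.d. symmetric random weights. At large width, the map from training sets to fits must respect three symmetries: reordering the samples, transforming the inputs orthogonally, and negating the labels. We prove that, among continuous maps, these are the only constraints. For any continuous learning rule with these symmetries, and any compact family of generic training sets, there is a smooth activation for which training reaches zero loss and reproduces the rule to any prescribed accuracy in $L^2$, with high probability. The bias range and width must be large, and the output learning rate small, depending on the task. The activation can simultaneously approximate the kernel-regime fits of any nonzero square-integrable activation. Finally, one smooth activation serves for all such rules, with the bias range selecting among them. The construction is qualitative, and its activations oscillate on many scales.

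## I. Introduction

An overparameterized network can fit its training data in many ways. Its implicit bias is the rule by which training chooses among them. How much of that rule is decided by the non-linearity?

The kernel regime has a precise answer. Shallow ReLU networks minimize a curvature seminorm [2], which involves the Radon transform in several dimensions [3]. Sahs, Pyle, Anselmi and Patel [1] extended this description to general activations and read it as a radial penalty on frequencies. They proposed designing the activation to obtain a desired penalty; Simon, Anand and DeWeese [4] give a related construction for dot-product kernels. Every rule obtained in these ways is linear in the labels. Sahs et al. leave a corresponding theory of the adaptive regime open.

In that regime, explicit descriptions are known for special models and losses [5], [6]. For the square loss, gradient flow need not find the interpolant of least parameter norm [8], and even one ReLU neuron admits no nontrivial parameter-space regularizer [7]. These results do not say which implicit biases are possible.

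The closest earlier results show that gradient descent can emulate other learning algorithms [9]–[11]. They place the algorithm in a specially built architecture or in selected initial weights, and use discrete updates. The constructions in [10], [11] are computationally efficient, which we do not claim for ours. Specially designed activations are also known to have unusual approximation power [12], but that says nothing about what training finds.

We use one fully connected hidden layer, independent random weights, and gradient flow run to convergence. The learning algorithm is stored in a single function of one variable.

**Main Contributions.** All results concern inputs on the sphere, a fixed sample size, compact families of generic training sets, and approximation in $L^2$. They require a sufficiently large bias range and width, and a sufficiently small output learning rate.

- We determine exactly which continuous learning rules can be approximated by choosing the activation: those with the three symmetries above (Theorem 1). Constraints from symmetry are well known [13], [14]. The new statement is that there are no others.
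- We show that the two regimes can be designed independently. One activation can approximate a prescribed symmetric rule in the adaptive regime and the fits of a prescribed nonzero square-integrable activation in the kernel regime (Theorem 2).
- We construct one smooth activation that approximates every continuous symmetric rule, for a suitable bias range (Theorem 3).

## II. Training Regimes and Learning Rules

Fix $D,N\ge2$. Write $\tilde x=(x,1)$ for $x\in\mathbb S^{D-1}$, and $\tilde w=(w,b)$. The network is

$$f(x)=\frac1H\sum_{i=1}^H v_i\,\phi(\langle\tilde w_i,\tilde x\rangle).$$

At initialization, $w_i$ is uniform on $\mathbb S^{D-1}$, $b_i$ is uniform on $[-a,a]$, and $v_i$ is a uniform sign, all independently. The first layer is thus initialized as in the kernel-regime experiments of [1].

For a training set $S=(x_n,y_n)_{n=1}^N$, put $r_n=y_n-f(x_n)$. Gradient flow on $\frac12|r|^2$, with layerwise learning rates $H\eta_1$ and $H\eta_2$, is

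$$\dot{\tilde w}_i=\eta_1v_i\sum_n r_n\phi'(\langle\tilde w_i,\tilde x_n\rangle)\tilde x_n,\qquad
\dot v_i=\eta_2\sum_n r_n\phi(\langle\tilde w_i,\tilde x_n\rangle).\tag{1}$$

The *kernel regime* of [1] is $\eta_1=0$. We call the opposite end, where $\eta_2/\eta_1$ is small, *strongly adaptive*. It can also be reached with equal learning rates. Multiplying the initial $\tilde w_i$ by $\alpha$ and using the activation $\phi(\cdot/\alpha)$ is equivalent to taking $\eta_2/\eta_1=\alpha^2$.

Call $S$ *generic* if its labels are nonzero, no two inputs are antipodal, and any $\min(N,D+1)$ of the $\tilde x_n$ are linearly independent. Generic training sets form an open set of full measure.

A *continuous learning rule* is a continuous function $\mathcal A(S,x)$ of a generic training set and a test point on the sphere. It is *symmetric* if:

1. it is unchanged when the samples are reordered;
2. it is unchanged when one orthogonal map is applied to $x$ and all the $x_n$;
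3. it changes sign when all labels do.

Let $\mathcal K$ be a compact family of generic training sets. We say that $(\phi,a)$ *implements $\mathcal A$ on $\mathcal K$ to accuracy $\varepsilon$* if there are $\eta_*>0$ and $H_*$ with the following property. Whenever $0\le\eta_2/\eta_1\le\eta_*$ and $H\ge H_*$, with probability at least $1-\varepsilon$ over the initialization, the flow (1) converges for every $S\in\mathcal K$ to a network $f_S$ satisfying

$$f_S(x_n)=y_n\ \text{ for all }n,\qquad \|f_S-\mathcal A(S,\cdot)\|_{L^2}\le\varepsilon.$$

The norm uses the uniform probability measure on the sphere. The rule itself need not interpolate.

## III. Kernel Regime

For $\eta_1=0$ and infinite width, the fit is the minimum-norm interpolant for

$$K_{\phi,a}(x,x')=\mathbb E\,\phi(\langle\tilde w,\tilde x\rangle)\phi(\langle\tilde w,\tilde x'\rangle).$$

For nonzero $\phi\in L^2(\mathbb R)$, let $K_\phi$ be the same expression with $b$ integrated against Lebesgue measure. It corresponds to the objective identified in [1],

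$$\int_{\mathbb R^D}\frac{|k|^{D-1}}{|\hat\phi(|k|)|^2}\,|\hat f(k)|^2\,dk.\tag{2}$$

The kernel $K_\phi$ is strictly positive definite. Indeed, its quadratic form is a positive multiple of $\mathbb E_w\int|\hat\phi(k)|^2|\sum_nc_ne^{ik\langle w,x_n\rangle}|^2dk$, and a nonzero exponential sum has isolated zeros.

## IV. Adaptive Regime

### A. Designing the Activation Function $\phi$

**Theorem 1.** *Let $D,N\ge2$, and let $\mathcal A$ be a continuous symmetric learning rule. For every compact family $\mathcal K$ of generic training sets, every $\varepsilon>0$, and every sufficiently large $a$, there is a bounded $C^\infty$ activation $\phi$ such that $(\phi,a)$ implements $\mathcal A$ on $\mathcal K$ to accuracy $\varepsilon$.*

*Conversely, a continuous rule that smooth activations can implement on every such $\mathcal K$, to every accuracy, is symmetric.*

**Theorem 2.** *Fix also a nonzero $\phi_0\in L^2(\mathbb R)$. In Theorem 1, one can require in addition that the interpolants for $K_{\phi,a}$ and $K_{\phi_0}$ differ by at most $\varepsilon$ on $\mathcal K\times\mathbb S^{D-1}$.*

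**Theorem 3.** *There is a $C^\infty$ activation $\phi^\star$ with the following property. For all $D,N,\mathcal A,\mathcal K,\varepsilon$ as in Theorem 1, there is an $a$ such that $(\phi^\star,a)$ implements $\mathcal A$ on $\mathcal K$ to accuracy $\varepsilon$.*

The proofs are in the Appendix.

### B. Spectral Bias, Depth, and Generalization

Three examples show the scope of Theorem 1. Each carries its restrictions.

*Spectral bias can be reversed.* Take $\mathcal A(S,x)=\sum_ny_nP(\langle x_n,x\rangle)$, where $P$ is a zonal harmonic of high degree. The trained network interpolates while having arbitrarily little energy in all lower degrees. By Theorem 2, the same activation can give the fits of a Gaussian activation in the kernel regime, to any accuracy.

*Depth can be imitated.* Train a deep fully connected tanh network from centered i.i.d. Gaussian weights for a fixed number of full-batch steps, and average its output over the initialization. This is a continuous symmetric rule, so one hidden layer can approximate it.

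*The Bayes predictor can be reached.* Draw the target from a prior on uniformly bounded continuous functions that is invariant under orthogonal maps and negation. Use uniform inputs and Gaussian label noise. The posterior mean is symmetric, and it is continuous by dominated convergence. Choose $\mathcal K$ to have probability close to one. With high probability, the trained network is then arbitrarily close to the posterior mean at the given sample size.

### C. Dynamics of the Zero-Planes

Neurons with very different biases see different parts of $\phi$. We use this to assign them three jobs.

Most neurons see a high-frequency sinusoid, a device taken from Haas et al. [15]. They fit the labels with narrow spikes and keep the residual close to $e^{-t}y$.

A small population slides through finely textured parts of $\phi$. Its effective velocity depends nonlinearly on the labels and on the inner products between inputs. We show that linear combinations of the resulting displacements can express any continuous odd function of the training set that is orthogonally invariant. This step borrows from gradient flows in wiggly energies [16], [17] and from laminated composites [18]. A neuron's random projection tells the samples apart, much as random identifiers do in graph networks [19].

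Tall steps in $\phi$ then turn these small displacements into predictions. The steps must not disturb training, so we surround each with a thin, rough wall. A training point that meets a wall cannot cross it, except in a negligible set of neurons. This is a designed version of the datapoint pinning described in [1]. A test point exerts no force and crosses freely.

## V. Discussion

In the kernel regime, activation design selects a radial quadratic penalty. In the strongly adaptive setting studied here, it approximates every continuous rule allowed by symmetry. A theory of simplicity or spectral bias in this setting must therefore make quantitative use of the activation. Smoothness and boundedness do not suffice, and neither does approximate knowledge of its kernel-regime fits.

We give no useful bounds on the width, the training time, or the derivatives of $\phi$. We also do not show that one pair $(\phi,a)$ works for all sample sizes, or that universality holds at a fixed bias range and a fixed positive ratio $\eta_2/\eta_1$. A natural next question is how the set of available rules grows with the regularity budget allowed to $\phi$.

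## Appendix

Enlarge $\mathcal K$ so that it is invariant under the three symmetries; it remains compact. All limits are uniform in $S\in\mathcal K$. Put

$$Y=\max_{\mathcal K}|y|,\qquad G_{nm}=\tfrac12\langle\tilde x_n,\tilde x_m\rangle,\qquad \|F\|_{\mathcal K}=\sup_{S\in\mathcal K}\|F(S,\cdot)\|_{L^2}.$$

Then $G_{nn}=1$, and all $G_{nm}$ and $|y_n|$ are bounded below by a positive constant. For a velocity $u\in\mathbb R^{D+1}$, the symbol $u_n$ means $\frac12\langle u,\tilde x_n\rangle$. We write $[N]=\{1,\dots,N\}$, and $\Theta$ for the Heaviside function.

### A. Effective Velocities

We first give each sample its own slope function $g_n$. For offsets $\zeta\in\mathbb R^N$, consider

$$\dot\Delta=\sum_ny_n\,g_n(\zeta_n+\langle\Delta,\tilde x_n\rangle)\,\tilde x_n,\qquad\Delta(0)=0,\quad0\le t\le1.\tag{3}$$

Call $\zeta_n+\langle\Delta,\tilde x_n\rangle$ the $n$th *coordinate*. Constant slopes $c\in\mathbb R^N$ give the velocity $u^0(c)=\sum_ny_nc_n\tilde x_n$. Choose $c_*>0$ so small that every $u^0_n(c)/(y_1c_1)$ is bounded below by a positive constant on the convex cone

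$$\mathcal C=\{c:\ c_1>0,\ |c_n|\le c_*c_1\text{ for }n\ge2\}.$$

A *layer* on coordinate $m$ adds a mollified periodic step function to $g_m$. Before mollification, it takes the value $\sigma_i$ on a fraction $\kappa_i$ of each period. A *laminate* is a finite list of layers, ordered from finest to coarsest. It is *admissible at $c$* if adding one value from each layer to $c$ always gives a point of $\mathcal C$.

Starting from $u^0$, define its velocity by applying the following operation for each layer in turn:

$$u^{\rm new}(c)=\frac{\sum_i\kappa_i\,u(c+\sigma_ie_m)/u_m(c+\sigma_ie_m)}{\sum_i\kappa_i/u_m(c+\sigma_ie_m)}.\tag{4}$$

**Lemma 1.** *For a laminate admissible at $c$, the periods and mollification widths can be sent to zero so that $\Delta(t)\to t\,u(c)$, uniformly in $t$ and $\zeta$.*

*Proof.* The slope vector stays in a compact subset of $\mathcal C$. Each coordinate is therefore monotone, with speed bounded above and away from zero.

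Induct on the number of layers. Fix the period $\epsilon$ of the coarsest layer. Its coordinate $m$ crosses $O(1/\epsilon)$ stripes. Refine the other layers and shrink the mollification. By induction, the motion within a stripe of value $\sigma_i$ tends to uniform motion at velocity $u(c+\sigma_ie_m)$. Crossing that stripe takes time tending to $\kappa_i\epsilon/(2|u_m(c+\sigma_ie_m)|)$.

The mean velocity over a full period thus tends to (4). Incomplete periods contribute an error $O(\epsilon)$. Let $\epsilon\to0$. ∎

A *texture* is a layer on a coordinate $m\ge2$ with values $(1-p)\sigma$ and $-p\sigma$, on fractions $p$ and $1-p$. It has mean zero.

A *track* consists of finitely many textures, followed by one layer on coordinate 1. That layer has positive values $s_0,\dots,s_l$, large enough for admissibility at $c=0$. We then cut $g_1$ off smoothly to an interval $[0,\ell]$, with transition widths tending to zero.

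For $J\subseteq[N]$, a superscript $J$ means that the slopes $g_n$ with $n\notin J$ are deleted. When $1\in J$, let $u^J$ be the velocity of the remaining laminate.

**Lemma 2.** *For a track, $\Delta^J(1)$ converges, uniformly in $\zeta$ with $\zeta_1$ bounded away from $\{0,\ell\}$, to a function of $\zeta_1$ alone. This function vanishes unless $1\in J$ and $0<\zeta_1<\ell$. For $1\in J$, its integral is*

$$h_\ell(|u_1^J|)\,u^J,\qquad h_\ell(\nu)=\int_0^\ell\min\Big(1,\frac z{2\nu}\Big)dz.$$

*Proof.* Equation (3) is gradient ascent on a sum of primitives of the $y_ng_n$. Hence $\int|\dot\Delta|^2dt$ equals the increase of that potential. The primitives of the textures tend uniformly to zero. By Cauchy–Schwarz, the displacement tends to zero if $1\notin J$. The same holds for a trajectory starting outside $[0,\ell]$, which consequently never enters it.

Suppose $0<\zeta_1<\ell$ and $y_1>0$. Lemma 1 applies until coordinate 1 is within $o(1)$ of $\ell$. Since $g_1\ge0$, the potential can afterwards increase by only $o(1)$. The limit is therefore $u^J\min(1,(\ell-\zeta_1)/(2|u_1^J|))$. For $y_1<0$, replace $\ell-\zeta_1$ by $\zeta_1$. Integrate. ∎

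Define the *signal* of the track by

$$\Sigma(S)=\sum_{J\ni1}(-1)^{N-|J|}\,h_\ell(|u_1^J|)\,u^J.$$

It is odd in the labels.

### B. Recovering the Training Set

**Lemma 3.** *The closed span of the signals in $C(\mathcal K;\mathbb R^{D+1})$ contains $F(S)\tilde x_1$ for every continuous $F$ that is orthogonally invariant and odd in the labels.*

*Proof. Step 1: products.* Differentiation in $\ell$ replaces $h_\ell(\nu)$ by $\min(1,\ell/(2\nu))$. On compact subintervals of $(0,\infty)$, these functions span the continuous piecewise linear functions of $1/\nu$. We may therefore replace $h_\ell$ by any continuous function without leaving the closed span. Take $\nu^{-l-1}$.

Let $u(s)$ be the velocity of the textures alone at $c=se_1$, and put $W(s)=sy_1/u_1(s)$. By (4), the velocity $u$ of the track satisfies

$$\frac{u}{|u_1|^{l+1}}=\operatorname{sgn}(y_1)\Big(\sum_{i=0}^l\kappa_i\frac{u(s_i)}{u_1(s_i)}\Big)\Big(\sum_{i=0}^l\kappa_i\frac{W(s_i)}{s_i|y_1|}\Big)^l.$$

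This is a homogeneous polynomial in $\kappa$. Extract the coefficient of $\kappa_0\cdots\kappa_l$ and let $s_0\to\infty$. Then $u(s_0)/u_1(s_0)\to\tilde x_1$ and $W(s_0)/s_0\to0$. The closed span therefore contains

$$\operatorname{sgn}(y_1)\,|y_1|^{-l}\,\tilde x_1\sum_{J\ni1}(-1)^{N-|J|}\prod_{i=1}^lW^J(s_i).\tag{5}$$

*Step 2: Taylor coefficients.* Let $(p_j,\sigma_j)$ be the texture parameters. By (4) and homogeneity, $W$ is a $C(\mathcal K)$-valued analytic function of the variables $(p_j,\sigma_j/s)$ near zero. Setting $p_j=0$ deletes texture $j$. Expression (5) lies in the closed span on an open set of parameters adjoining zero. By the identity theorem, so do all its Taylor coefficients in $(p,\sigma,1/s_1,\dots,1/s_l)$.

Introduce $2N-2$ *types* of texture, two for each coordinate $m\ge2$. Give type $i\ge1$ the odd *order* $d_*+2^i$, where $d_*>2^{2N}$ is odd. A *block* is a set of at most two distinct types. Its total order $d(B)$ determines it among all multisets of types.

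Always list textures by type. For a laminate with one texture of each type in $B$, let $W_B$ be the coefficient of $\prod_jp_j(\sigma_j/s)^{d_j}$ in $W$, where $d_j$ is the order of texture $j$. In particular, $W_\emptyset=1$.

Take blocks $B_1,\dots,B_l$ that together involve every coordinate $m\ge2$. Use one texture for each member of each block, and extract from (5) the coefficient of

$$\prod_jp_j\sigma_j^{d_j}\ \prod_is_i^{-d(B_i)}.$$

Only $J=[N]$ contributes. Each contribution assigns every texture to one factor, and factor $i$ must receive exactly the types in $B_i$. We obtain a positive multiple of

$$\operatorname{sgn}(y_1)\,\tilde x_1\prod_{i=1}^l\frac{W_{B_i}}{|y_1|}.\tag{6}$$

*Step 3: separation.* At $p=0$, the derivative in $p$ of a texture's operation (4) is

$$\frac{u_m(c)}{u_m(c+\sigma e_m)}\big(u(c+\sigma e_m)-u(c)\big)-\sigma\,\partial_{c_m}u(c).\tag{7}$$

For $u=u^0$ and odd $d\ge3$, its coefficient of $\sigma^d$ is

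$$y_m^d\,u_m^0(c)^{1-d}\,\tilde x_m.\tag{8}$$

Put $R_m=y_m/(y_1G_{1m})$. A single type of order $d$ on coordinate $m$ thus has $W_B=-G_{1m}^2R_m^d$, which never vanishes. The two odd orders on coordinate $m$ determine $R_m$ and $G_{1m}$, and hence $y_m/y_1$.

Now place a coarser texture of order $d'$ on a coordinate $n\ne m$. Write

$$\beta=\frac{G_{mn}G_{1n}}{G_{1m}}>0,\qquad X=-\sigma R_n,\qquad Q=(1-\beta X)^{1-d}.$$

Moving from $c=e_1$ to $e_1+\sigma e_n$ multiplies $u_n^0$ by $1-X$ and multiplies (8) by $Q$. Linearize (7), for coordinate $n$, in the direction (8). Apart from a term linear in $\sigma$, the contribution to $u_1/y_1$ is

$$G_{1m}^2R_m^d\left[\frac{Q-1}{1-X}+\beta X\left(\frac{Q}{(1-X)^2}-\frac1{1-X}\right)\right].$$

The coefficient of $X^{d'}$ in the bracket is a nonconstant polynomial $\Pi(\beta)$ with nonnegative coefficients. It is strictly increasing for $\beta>0$. Taking the reciprocal of $u_1/y_1$, the coefficient for this pair is

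$$W_B=G_{1m}^2R_m^dR_n^{d'}\big(2G_{1n}^2+\Pi(\beta)\big).$$

It therefore determines $G_{mn}$.

Including the empty block, the functions $W_B/|y_1|$ determine the Gram matrix and the labels up to a common sign. They are also invariant under orthogonal maps and label negation. By Stone–Weierstrass, their polynomials are dense in the continuous functions with these invariances.

By (6), the closed span contains each such polynomial multiplied by $\operatorname{sgn}(y_1)\tilde x_1$ and by one fixed singleton factor for each $m\ge2$. Those factors never vanish, which proves the lemma. ∎

### C. From Displacements to Predictions

We return to actual neurons, writing $z(x)=\langle\tilde w,\tilde x\rangle$ and $z_n=z(x_n)$. The next lemma shows that forces confined to a thin interval cause little motion, however strong they are.

**Lemma 4.** *There is $C_*\ge1$, depending only on $\mathcal K$, with the following property. Suppose $\dot{\tilde w}=\sum_na_n(t)\tilde x_n+E(t)$, where $a_n(t)=0$ unless $|z_n(t)|\le2\theta$. Then*

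$$|\tilde w(t_1)-\tilde w(t_0)|\le C_*\Big(\theta+\int_{t_0}^{t_1}|E|\,dt\Big).$$

*Proof.* Denote the parenthesis by $\Gamma$. Induct on the size of the set $J$ of indices for which $a_n$ is not identically zero on $(t_0,t_1)$. The empty case is immediate.

For $n\in J$, let $\tau_n$ be the supremum of the times at which $a_n\ne0$. Then $|z_n(\tau_n)|\le2\theta$. Fewer indices are active after $\min_n\tau_n$, so induction gives $|z_n(t_1)|\le C\Gamma$ for every $n\in J$. Reversing time gives the same bound at $t_0$.

Genericity and compactness now bound the component of the displacement in $\operatorname{span}\{\tilde x_n:n\in J\}$ by $C'\Gamma$. The orthogonal component is at most $\int|E|$. ∎

We also use an elementary fact:

$$\sup_{|w|\ge1/2,\ b}\ \Pr_x\big(|\langle\tilde w,\tilde x\rangle|\le\epsilon\big)\longrightarrow0\quad\text{as }\epsilon\to0.\tag{9}$$

Thus slightly moving or smoothing a step neuron changes it only slightly in $L^2$.

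A *probe* consists of smooth functions $g_1,\dots,g_N$ supported in disjoint compact intervals $I_1,\dots,I_N\subset(-3,3)\setminus\{0\}$. Let $\varrho\in(0,1]$ be a lower bound for the distances among $\{0\},I_1,\dots,I_N$. We require

$$2\sqrt{2N}\,C_*Y\max_m\|g_m\|_\infty\le\varrho/10.\tag{10}$$

Put $g_J=\sum_{m\in J}g_m$. Let $\tilde w^J$ be the time-one solution, started at $\tilde w$, of

$$\dot{\tilde w}=v\sum_ny_ng_J(z_n)\tilde x_n.\tag{11}$$

The *response* of the probe is

$$\mathcal P(S,x)=\sum_{J\subseteq[N]}(-1)^{N-|J|}\,\mathbb E_{v,w}\int_{-5}^5v\big[\Theta(\langle\tilde w^J,\tilde x\rangle)-\Theta(\langle\tilde w,\tilde x\rangle)\big]\,db.$$

Call an initial neuron *matched* if every $I_m$ has some $z_n$ within distance $\varrho/3$. By (10), each $z_n$ moves less than $\varrho/3$. An unmatched neuron therefore never visits some $I_m$, and its terms for $J$ and $J\cup\{m\}$, with $m\notin J$, cancel. A matched neuron has exactly one training preactivation near each interval, so none comes near zero.

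**Lemma 5.** *Every continuous symmetric rule lies in the closed span $\mathcal V$ of the responses, for the norm $\|\cdot\|_{\mathcal K}$.*

*Proof.* Fix a track and intervals $I_m$ as above. For $o\in I_1$ and small $\tau$, use the slope $\tau g_1((z-o)/\tau)$ near $I_1$. On $I_m$, for $m\ge2$, use $\tau g_m(z/\tau)$, cut off within distance $\tau$ of the endpoints. For small $\tau$ this is a probe. Its response $\mathcal P_o$ is continuous in $o$ by (9), so

$$\tau^{-2}\int_{I_1}\mathcal P_o\,do\in\mathcal V.\tag{12}$$

Fix $v,w,x$, and put $q_n=\langle w,x_n-x\rangle$, so that initially $z_n=z(x)+q_n$. The integrand vanishes unless $|z(x)|\le C\tau$. By cancellation, it also vanishes unless some $z_n$ is within $C\tau$ of $o$. The normalized integral over $(b,o)$ is therefore bounded, uniformly in $\tau$ and in the periods of the track.

Discard the pairs $(w,x)$ for which some $q_n$ is within $C'\tau$ of an endpoint of an interval, where $C'$ is a large constant. Their probability tends to zero with $\tau$. For the remaining pairs, the contribution vanishes unless there is a permutation $\pi$ with $q_{\pi(m)}\in I_m$ for every $m$.

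In that case, the displacement is $\tau\Delta^J(1)$ for the reordered set $\pi S$, with labels multiplied by $v$. Change variables from $(b,o)$ to $z=z(x)$ and $\zeta_1=(z_{\pi(1)}-o)/\tau$. Take the limit of Lemma 2 with $\tau$ fixed, and use $\int[\Theta(z+c)-\Theta(z)]dz=c$. Since the signal is odd, the normalized contribution tends to $\langle\Sigma(\pi S),\tilde x\rangle$ for either sign of $v$.

Now let $\tau\to0$ in (12) and apply Lemma 3. We find that $\mathcal V$ contains

$$\sum_\pi F(\pi S)\,\langle\tilde x_{\pi(1)},\tilde x\rangle\ \mathbb E_w\Psi(q_{\pi(1)},\dots,q_{\pi(N)}),\tag{13}$$

where $F$ is as in Lemma 3 and $\Psi$ is the indicator of $\prod_mI_m$.

The probability over $(w,x)$ that two of $0,q_1,\dots,q_N$ are within $\epsilon$ tends uniformly to zero with $\epsilon$. Approximation on small boxes therefore extends (13) to every continuous $\Psi$.

Take $\Psi(q)=(\sum_nc_nq_n)^{2j}$ with $\sum_nc_n=1$, and write $\bar x=\sum_nc_nx_n$. Then $\mathbb E_w\Psi$ is a positive multiple of

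$$|\bar x-x|^{2j}=(1+|\bar x|^2-2\langle\bar x,x\rangle)^j.$$

Powers of $1+|\bar x|^2$ can be absorbed into $F$. By induction on $j$, we may replace $\mathbb E_w\Psi$ by $\langle\bar x,x\rangle^j$. Varying $c$ and $j$, we may replace it by any polynomial in the $\langle x_n,x\rangle$.

Write $F$ as $\operatorname{sgn}(y_1)$ times an even function and apply Stone–Weierstrass. It follows that $\mathcal V$ contains

$$\sum_\pi\langle\tilde x_{\pi(1)},\tilde x\rangle\,\Phi(\pi S,x)$$

for every continuous $\Phi$ that is orthogonally invariant and odd in the labels. Choose

$$\Phi(S,x)=\frac{\mathcal A(S,x)}{(N-1)!\sum_n\langle\tilde x_n,\tilde x\rangle}.$$

The denominator is positive, since its terms are nonnegative and at most one vanishes. The sum over $\pi$ equals $\mathcal A$. ∎

### D. Assembling the Activation Function

Consider infinite width with $\eta_2=0$. Rescaling time, take $\eta_1=1/\lambda$, for a large $\lambda$ chosen below:

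$$\dot{\tilde w}=\lambda^{-1}v\sum_nr_n\phi'(z_n)\tilde x_n,\qquad f_t(x)=\mathbb E\,v\big[\phi(z_t(x))-\phi(z_0(x))\big].\tag{14}$$

Here we used $f_0=0$. Our $\phi'$ will be smooth and compactly supported, so Picard iteration gives a unique global solution. We have $\dot r=-K_tr$, where

$$K_t(x,x')=\lambda^{-1}\langle\tilde x,\tilde x'\rangle\,\mathbb E\,\phi'(z_t(x))\phi'(z_t(x')).$$

Also $\frac{d}{dt}\frac12|r|^2=-\lambda\,\mathbb E|\dot{\tilde w}|^2$, so for $\lambda\ge1$,

$$\mathbb E\int_0^\infty|\dot{\tilde w}|^2dt\le Y^2/2.\tag{15}$$

**Lemma 6.** *Let $\mathcal A$ be continuous and symmetric. For every sufficiently large $a$, there are $\phi,\lambda,T$ such that $K_t\succeq\frac12I$ on the training inputs for all $t$, and $\|f_t-\mathcal A\|_{\mathcal K}\le\varepsilon/2$ for all $t\ge T$.*

*Proof.* By Lemma 5, choose a finite sum $\sum_j\mu_j\mathcal P_j$ within $\varepsilon/4$ of $\mathcal A$. Create one *cell* for each pair $(j,J)$. It carries the slope $g_J$ of probe $j$ and the height $\mu_j(-1)^{N-|J|}$. Number the cells $i=1,\dots,M$, and call their slopes and heights $g^{(i)}$ and $h^{(i)}$.

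Fix $L_0>0$. Put $o_i=L_0+20i$ and $L=L_0+20M+20$. Below, $C$ depends only on $\mathcal K$, $L_0$ and the cells. We choose parameters in the order $T,\delta,k,\lambda,\theta,a,\Lambda$, with $\theta\le\delta$ and $\lambda/a\le\delta$.

Let $\Theta_\theta$ be a smooth monotone step equal to $\Theta$ outside $(-\theta,\theta)$. Let the *wall* $\omega$ be smooth and supported in $\{\theta\le|z|\le2\theta\}$. Require its primitive to be bounded by one, and $\int|\omega|\ge\Lambda$ on each side of zero. Rapid oscillation achieves both.

Define $\phi$ by $\phi(0)=0$ and the following derivative.

- For $|z|\le3$, set $\phi'(o_i+z)=\lambda g^{(i)}(z)+\lambda\omega(z)+2a\,h^{(i)}\Theta_\theta'(z)$.
- For $L\le|z|\le a+2$, set $\phi'(z)=\sqrt\lambda\cos kz$. Cut this off smoothly over the adjacent unit intervals.
- Elsewhere, set $\phi'=0$.

Call a neuron a *bulk neuron* if initially $|b|\ge L-2$, a *cell neuron* if $|b-o_i|\le5$ for some $i$, and *central* if $|b|\le L_0+1$. Only bulk and cell neurons move.

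For Theorems 2 and 3, we also allow adding a smooth $\psi$ to $\phi$, with $\psi'$ supported in $[-L_0,L_0]$. Central neurons may then move. Steps 1 and 2 are unaffected, and Steps 3 and 4 need only:

$$\text{the central neurons contribute at most }\delta\text{ to }|f_t(x)|,\text{ for all }t,x.\tag{16}$$

*Step 1: the bulk.* While $\int_0^t|r|\le3Y$, bulk neurons move at most $C\lambda^{-1/2}$. Their part of the kernel is consequently

$$K_t^{\rm b}(x,x')=\tfrac12\langle\tilde x,\tilde x'\rangle\,\mathbb E_w\cos\big(k\langle w,x-x'\rangle\big)+O(k\lambda^{-1/2}+a^{-1}).$$

For $D\ge2$, the expectation tends to zero as $k|x-x'|\to\infty$. Choose $k,\lambda,a$ so that $\|K_t^{\rm b}-I\|\le\delta\le\frac12$ on the training inputs and $\|K_t^{\rm b}(\cdot,x_n)\|_{L^2}\le\delta$.

Since $K_t\succeq K_t^{\rm b}$, we obtain

$$|r(t)|\le Ye^{-t/2}.\tag{17}$$

Its integral is at most $2Y$, so these estimates hold for all time. The bulk contributes at most $C\delta$ to $\|f_t\|_{\mathcal K}$.

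*Step 2: confinement.* In cell $i$, measure biases and preactivations from $o_i$. Apply Lemma 4 with $E=v\sum_nr_ng^{(i)}(z_n)\tilde x_n$. By (10) and (17), for small $\theta$ every cell neuron moves at most $\varrho/5$. It sees only its own cell, keeps $|w|\ge\frac12$, and moves each preactivation less than $\varrho/3$. After time $T$, it moves at most

$$C(\theta+e^{-T/2}).\tag{18}$$

The slopes and walls contribute $O(\lambda/a)$ to the output. Since the bias density is $1/(2a)$, the total contribution of the cells is

$$\sum_ih^{(i)}\,\mathbb E_{v,w}\int_{-5}^5v\big[\Theta_\theta(z_t^{(i)}(x))-\Theta_\theta(z_0(x))\big]db+O(\delta).\tag{19}$$

*Step 3: the walls hold until time $T$.* Put $r_*=\frac12e^{-T}\min_{\mathcal K,n}|y_n|$. Let $[0,t_*]\subseteq[0,T]$ be the maximal interval on which every $|r_n|\ge r_*$.

Call an initial value $(v,w,b)$ *bad* if, in some cell, a training preactivation lies in $[-\theta,\theta]$ at some time in $[0,t_*]$. Measure initial values as in (19). Those with some $|z_n(0)|\le2\theta$ have measure at most $4N\theta$. Every other bad neuron must cross a whole wall before any training preactivation first reaches the step.

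For small $\theta$, at most $D$ training preactivations can lie in $[-2\theta,2\theta]$ at once. Otherwise genericity would give $|\tilde w|\le C\theta$, contradicting $|w|\ge\frac12$. The corresponding $\tilde x_n$ are therefore uniformly linearly independent. Before the step is reached, (14) gives

$$r_*|\omega(z_n)|\le C(|\dot{\tilde w}|+1).$$

Multiply by $|\dot z_n|\le\sqrt2|\dot{\tilde w}|$ and integrate. A crossing forces

$$r_*\Lambda\le C\int_0^T(|\dot{\tilde w}|^2+1)\,dt.$$

By (15) and Markov's inequality, the bad set has measure at most

$$4N\theta+\frac{C(a+T)}{r_*\Lambda}.$$

Choose $\Lambda$ so that this is at most $C\delta$.

At a training input, only bad values contribute to the integral in (19). Together with (16) and Step 1, this gives

$$r(t)+\int_0^tr\,dt'=y+O(\delta),\qquad t\le t_*.$$

Solving this linear equation for $\int_0^tr$ yields

$$|r(t)-e^{-t}y|\le C\delta.\tag{20}$$

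Choose $\delta$ so that $C\delta<r_*$. Then $|r_n|>r_*$ throughout the interval, so $t_*=T$.

*Step 4: the predictions.* Evaluate (19) at time $T$, grouping the cells by probe. Bad values contribute $O(\delta)$.

Consider an unmatched value that is not bad. It visits neither the step nor some interval $I_m$. In the cells for $J$ and $J\cup\{m\}$, with $m\notin J$, its trajectories thus solve the same equation with the same residual. They coincide, and their contributions cancel because the heights are opposite.

A matched value never meets a wall or a step. Its trajectory solves (11) with $y$ replaced by $r(t)$. With $e^{-t}y$ in place of $r(t)$, it would follow (11) exactly, at time $1-e^{-t}$. By (17), (20) and Grönwall's inequality, its position at time $T$ is within $C(\delta T+e^{-T})$ of $\tilde w^J$.

Finally, use (18) for later times and apply (9). Uniformly over $t\ge T$, expression (19) is arbitrarily close to $\sum_j\mu_j\mathcal P_j$ in $\|\cdot\|_{\mathcal K}$, once $T$ is large and then $\delta$ is small. The bulk and central neurons add $O(\delta)$. ∎

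### E. Finite Width and Proofs of the Theorems

*Proof of Theorem 1.* Fix the activation from Lemma 6. It is bounded, as are all its derivatives. We use the usual mean-field coupling [20], followed by a local convergence argument as in [21].

Fix a large $T'\ge T$. Couple each neuron of (1) to the trajectory of (14) with the same initial value. On $[0,T']$, the integrands defining $f_t$ and $K_t$ are bounded Lipschitz functions of that initial value, uniformly in $S$, time and the inputs.

The empirical initial distribution converges in Wasserstein distance, in probability. The empirical averages of these integrands therefore converge uniformly. Grönwall's inequality shows that the coupled trajectories, outputs and first-layer kernels agree up to $o(1)$ as $H\to\infty$ and $\eta_2\to0$. This is uniform over the neurons, $S$ and $t\le T'$.

With probability at least $1-\varepsilon$, the finite network at time $T'$ thus has first-layer kernel at least $\frac13I$ and residual at most $2Ye^{-T'/2}$. It also has $|v_i|\le2$ and prediction error at most $3\varepsilon/4$.

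There is $c>0$, independent of $H$ and $T'$, such that this kernel stays above $\frac14I$ while no neuron has moved a further distance $c$. Training the output layer only adds a positive semidefinite kernel. During this period the residual decays at rate at least $\frac14$, so each neuron's path after $T'$ has length at most $C'e^{-T'/2}$. Here $C'$ depends only on $\phi$, $\lambda$ and $\mathcal K$.

For $T'$ large, this length is less than $c$, and the estimates hold forever. The parameters converge, the residual tends to zero, and the output changes by at most $\varepsilon/4$. This proves the first assertion.

For the converse, let $S'$ be obtained from $S$ by one of the three symmetries. Take $\mathcal K=\{S,S'\}$ and $\varepsilon<\frac12$. Applying the same orthogonal map to the $w_i$, or negating the $v_i$, preserves the initial distribution and carries the run on $S$ to the run on $S'$. Reordering changes nothing.

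With positive probability, both an initialization and its image satisfy the accuracy guarantee. The symmetry identity for $\mathcal A$ therefore holds within $2\varepsilon$ in $L^2$. Let $\varepsilon\to0$ and use continuity. ∎

*Proof of Theorem 2.* The kernel $K_{\phi_0}$ depends continuously, in the uniform norm, on $\phi_0\in L^2$. Its Gram matrices are uniformly positive definite on $\mathcal K$. We may therefore replace $\phi_0$ by a nearby step function $\psi_0$ with finitely many jumps, supported in some $(-L_0,L_0)$.

Use this $L_0$ in Lemma 6, and add $\psi=A\psi_0$, with each jump smoothed over width $\theta'$. As $A\to\infty$ and $\theta'\to0$, the kernel $2aA^{-2}K_{\phi,a}$ tends uniformly to $K_{\psi_0}$. Scaling a kernel does not change its interpolant, so the kernel-regime requirement holds.

Fix such a large $A$. A central neuron never moves unless one of its training preactivations starts in a smoothed jump. This has probability $O(\theta')$, while $\|\phi\|_\infty$ is bounded independently of $\theta'$. Hence (16) holds for small $\theta'$, and the proof of Theorem 1 applies. ∎

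*Proof of Theorem 3.* For each $D,N$, exhaust the generic training sets by countably many compact invariant sets, so that every compact family lies in one of them. On each, choose a countable uniformly dense family of continuous symmetric rules. Enumerate the resulting tasks with all rational accuracies.

Start with $\phi_0=0$ and $a_0=1$. At stage $j$, use the construction of Lemma 6 with $L_0=a_{j-1}+3$ and $\psi=\phi_{j-1}$. By (17), central neurons move at most $C\|\psi'\|_\infty/\lambda$. Taking $\lambda$ large keeps this below $\frac15$. Their contribution is then $O(\|\psi\|_\infty/a)$, so (16) holds for large $a=a_j$.

The resulting $(\phi_j,a_j)$ solves task $j$, and $\phi_j=\phi_{j-1}$ on $[-a_{j-1}-3,a_{j-1}+3]$. Since $a_j\to\infty$, these functions define a smooth limit $\phi^\star$.

At stage $j$, every infinite-width neuron moves at most $\frac15$. In the proof of Theorem 1 we can therefore ensure that every finite-width neuron moves at most $\frac12$. All its preactivations on the sphere remain in $[-a_j-2,a_j+2]$, where $\phi^\star=\phi_j$. Thus $(\phi^\star,a_j)$ also solves task $j$. Density of the enumerated tasks completes the proof. ∎
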